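# Reconstructing Affine Control Authority Degradation from Correctly Clustered Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of the reconstruction theorem of El-Kebir, Berlin, Bentsman, and Ornik. A known control-affine system with injective input operator has its $m$ inputs altered by $N$ unknown affine maps, which act on unknown disjoint sets. Each set, or its complement in the input set, is convex, or is star-shaped with a known center and a known Lipschitz constant. From exact samples that are correctly clustered by mode, we obtain inner and outer approximations of the sets, and an approximation of the degradation that is exact wherever it is conclusive. A map is recovered in full if its cluster contains $m+1$ affinely independent inputs. The theorem as originally printed is false: its hypotheses imply neither correct clustering nor affine independence, and we show that the maps can be unidentifiable when either one fails. For convex affected sets, we also give a more conservative approximation that needs neither condition.

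## I. Introduction

An actuator that is worn, saturated, or miswired applies an input different from the one commanded. Fault-tolerant control compensates for this discrepancy [1], and to do so it helps to know which commands are altered, and how. El-Kebir *et al.* [2] model the discrepancy by a *control authority degradation map* (CDM). Their main result, [2, Thm. 1], reconstructs a piecewise affine CDM from finitely many samples, and their later work [3] builds on it. Its proof, the only one we know, fits each affine map by least squares and appeals to the theory of pseudo-inverses in Hilbert space. It then bounds the affected sets by iterating a two-point Lipschitz estimate $m$ times, a computation that is not written out.

Related problems have a long history. Ferrari-Trecate *et al.* [4] and Bemporad *et al.* [5] identify piecewise affine systems by classifying the samples and fitting each class. Milanese and Novara [6] bound an unknown Lipschitz function optimally by envelopes that go back to McShane [7]. In learning theory, Mitchell [8] reasons with all hypotheses consistent with the data, and Helmbold *et al.* [9] use the smallest hypothesis containing the positive examples. Closest to our construction is the work of Huang *et al.* [10], who divide space into the convex hull of the positive examples, cones behind the negative examples, and an uncertain remainder. We borrow these ideas and claim none of them as new.

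In the present work, we base the proof on one such observation. If a set belongs to a given family and contains certain points, then it contains the smallest member of that family containing those points. Applied to the samples, this gives the inner approximation. Applied to the samples and one query point, it gives the outer approximation. The argument treats internally and externally acting modes together and involves no iteration. For convex sets it needs neither a star center nor a Lipschitz constant. Recovering the affine maps then amounts to subtracting one sample from the others.

We do not prove [2, Thm. 1] word for word, because it is false in that form. Theorem 1 below gives each of its conclusions, with corrected formulas, under two conditions that the proof in [2] uses but its hypotheses do not supply. The clusters must be the true modes, and full recovery of a map requires affine rather than linear independence. Examples 1–4 justify each change, and Corollary 1 gives a guarantee that holds under the printed hypotheses alone. As in [2], all measurements are exact.

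## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\operatorname{conv}S$ and $\operatorname{aff}S$ for the convex and affine hulls of $S$. Both hulls are empty if $S$ is empty. Given a center $\varsigma\in\mathbb R^m$ and a point $u\ne\varsigma$, put $r_u:=\|u-\varsigma\|$ and $l_u:=(u-\varsigma)/r_u$.

**Definition II.1** (Shape Families). The *convex family* consists of all convex subsets of $\mathbb R^m$. The *radial family* with center $\varsigma$ and constant $L\ge0$ consists of the star-shaped sets
$$K_\varrho:=\{\varsigma+rl:\ \|l\|=1,\ 0\le r\le\varrho(l)\},$$
where $\varrho$ is a nonnegative $L$-Lipschitz function on the unit sphere.

The function $\varrho$ is called a Minkowski gauge function in [2]. A point $u\ne\varsigma$ lies in $K_\varrho$ exactly when $r_u\le\varrho(l_u)$.

### B. Problem Formulation

Let $X$ be a Hilbert space, of finite or infinite dimension, and let $U\subseteq\mathbb R^m$ be the known input set. The degraded system is
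$$\dot x=f(x)+g(x)Q(u),\tag{1}$$
where $f$ and the linear operators $g(x):\mathbb R^m\to X$ are known. The unknown CDM has the form
$$Q(u)=\begin{cases}Q_iu:=p_i+P_iu, & u\in A_i,\quad i=1,\dots,N,\\ u, & \text{otherwise.}\end{cases}\tag{2}$$
The number $N$ is known, and the *affected sets* $A_1,\dots,A_N\subseteq U$ are pairwise disjoint.

A *sample* is a triple $(x,\dot x,u)$ satisfying (1). As in [2], the samples come in two finite arrays. We take the *degraded* samples to be those with $u\in\bigcup_iA_i$, and the *undegraded* samples to be the others. A *clustering* assigns each degraded sample to one of the indices $1,\dots,N$.

**Problem 1.** From the samples, find the maps $Q_i$, enclose each $A_i$ between two computable sets, and evaluate $Q(u)$ wherever these enclosures allow it.

For comparison, we record the hypotheses of [2, Thm. 1].

- Each $g(x)$ is injective with closed range, and the velocity at $u=0$ is known at some state.
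- The sets $A_i$ are compact and convex, and the graphs of the modes are at pairwise Hausdorff distance at least a known $\delta>0$.
- There are at least $N(m+1)$ degraded samples, and there are $m$ linearly independent undegraded inputs.
- The degraded samples are split into $N$ clusters at pairwise Hausdorff distance at least $\delta$, each containing $m$ linearly independent inputs.

Its bounds on the sets also use a known Lipschitz constant [2, Assumption 3], and they are stated for externally acting modes as well.

## III. Identifiability of Affine Degradation Modes

We begin with the assumptions.

**Assumption 1.** The operator $g(x)$ is injective at every sampled state.

By (1) and injectivity, the equation $g(x)v=\dot x-f(x)$ has exactly one solution, namely
$$v=Q(u).\tag{3}$$
Each sample therefore yields a pair $(u,v)$ on the graph of $Q$. To compute $v$, it suffices to solve the positive definite $m\times m$ system $g(x)^*g(x)v=g(x)^*(\dot x-f(x))$.

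**Assumption 2.** For each $i$, there is a set $K_i\subseteq U$ in a known convex or radial family $\mathcal K_i$ such that either $A_i=K_i$ (mode $i$ acts *internally*) or $A_i=U\setminus K_i$ (it acts *externally*). We know which case holds.

**Assumption 3.** The clustering is correct: cluster $i$ consists of the samples whose input lies in $A_i$.

**Remark 1.** The hypotheses of [2, Thm. 1] imply Assumptions 1 and 2, with every mode internal and convex. The radial family covers [2, Assumption 3]. We allow one center per mode, since disjoint sets cannot all be centered at the origin. Assumption 3 is used tacitly in [2], where each cluster is treated as data from a single affine map.

We first show that both families have hulls.

**Lemma 1.** *Let $\mathcal K$ be a convex or radial family. Every finite $S\subseteq\mathbb R^m$ is contained in a smallest member $H(S)$ of $\mathcal K$. In the convex case, $H(S)=\operatorname{conv}S$. In the radial case, $H(S)=K_{\varrho_S}$, where*
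$$\varrho_S(l):=\max\Big(\{0\}\cup\{r_s-L\|l-l_s\|:\ s\in S\setminus\{\varsigma\}\}\Big).\tag{4}$$

*Proof.* The convex case is the definition of the convex hull. In the radial case, $\varrho_S$ is nonnegative, and it is $L$-Lipschitz as a maximum of such functions. Also $\varrho_S(l_s)\ge r_s$, so $K_{\varrho_S}$ is a member of $\mathcal K$ containing $S$. If $S\subseteq K_\varrho$, then
$$\varrho(l)\ge\varrho(l_s)-L\|l-l_s\|\ge r_s-L\|l-l_s\|$$
for every $s\in S\setminus\{\varsigma\}$. Hence $\varrho\ge\varrho_S$. ∎

For finite sets $S$ and $T$, define
$$O(S,T):=\{u\in\mathbb R^m:\ H(S\cup\{u\})\cap T=\emptyset\}.$$

**Proposition 1.** *If $K\in\mathcal K$ contains $S$ and is disjoint from $T$, then*
$$H(S)\subseteq K\subseteq O(S,T).$$
*Moreover, $H(S)$ is the intersection of all such $K$, and $O(S,T)$ is their union.*

*Proof.* By minimality, $H(S)\subseteq K$. If $u\in K$, then likewise $H(S\cup\{u\})\subseteq K$, so this hull misses $T$ and $u\in O(S,T)$. For the last claim, $H(S)$ is itself a member of $\mathcal K$ that contains $S$ and misses $T$. So is $H(S\cup\{u\})$ for every $u\in O(S,T)$, and it contains $u$. ∎

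Thus no tighter bounds follow from $\mathcal K$, $S$, and $T$ alone.

We can now state the main result. Let $S_i$ be the set of inputs in cluster $i$, and let $T_i$ be the set of all other sampled inputs, degraded or not. With $H$ and $O$ taken in $\mathcal K_i$, put
$$(A_i^{\rm in},A_i^{\rm out}):=\begin{cases}\big(H(S_i),\ O(S_i,T_i)\big), & \text{mode } i \text{ internal},\\ \big(U\setminus O(T_i,S_i),\ U\setminus H(T_i)\big), & \text{mode } i \text{ external}.\end{cases}\tag{5}$$

**Theorem 1** (Reconstruction from Correct Clusters). *Consider (1)–(2) under Assumptions 1–3. For each $i$, there is an affine map that sends $u$ to $v$ for every pair $(u,v)$ in cluster $i$. Let $\tilde Q_i$ be any such map.*

*(i) $\tilde Q_i=Q_i$ on $\operatorname{aff}S_i$. If the cluster contains pairs $(u_0,v_0),\dots,(u_m,v_m)$ with affinely independent inputs, then $\tilde Q_i=Q_i$ everywhere, and*
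$$P_i=[\,v_1-v_0\ \cdots\ v_m-v_0\,]\,[\,u_1-u_0\ \cdots\ u_m-u_0\,]^{-1},\qquad p_i=v_0-P_iu_0.\tag{6}$$

*(ii) $A_i^{\rm in}\subseteq A_i\subseteq A_i^{\rm out}$.*

*(iii) The following approximation is well defined on $U$, and it equals $Q(u)$ wherever it is conclusive:*
$$\tilde Q(u):=\begin{cases}u, & u\notin\bigcup_iA_i^{\rm out},\\ \tilde Q_iu, & u\in A_i^{\rm in}\cap\operatorname{aff}S_i,\\ \text{inconclusive}, & \text{otherwise.}\end{cases}\tag{7}$$

*Proof.* By Assumption 3, $A_i$ contains $S_i$ and misses $T_i$. By (3), every pair in cluster $i$ satisfies $v=Q_iu$, so an affine interpolant exists.

(i) The affine map $\tilde Q_i-Q_i$ vanishes on $S_i$, hence on $\operatorname{aff}S_i$. If $u_0,\dots,u_m$ are affinely independent, then $\operatorname{aff}S_i=\mathbb R^m$ and the vectors $u_k-u_0$ form a basis. Subtracting $v_0=p_i+P_iu_0$ from $v_k=p_i+P_iu_k$ gives $v_k-v_0=P_i(u_k-u_0)$, and (6) follows.

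(ii) For an internal mode, apply Proposition 1 to $K_i=A_i$. For an external mode, $K_i=U\setminus A_i$ contains $T_i$ and misses $S_i$, so apply Proposition 1 to it and take complements in $U$.

(iii) By (ii) and the disjointness of the $A_i$, the cases in (7) do not overlap. In the first case, $u$ lies in no $A_i$, so $Q(u)=u$. In the second, $u\in A_i$, so $Q(u)=Q_iu=\tilde Q_iu$ by (i). ∎

**Remark 2.** Intersecting with $\operatorname{aff}S_i$ in (7) changes nothing if cluster $i$ has $m+1$ affinely independent inputs. It also changes nothing if mode $i$ is internal and $\mathcal K_i$ is the convex family, because $\operatorname{conv}S_i\subseteq\operatorname{aff}S_i$. In the convex setting of [2, Thm. 1], therefore, (7) has exactly the form of [2, Eq. (10)], and it is valid with no rank condition.

**Remark 3.** The set $O(S,T)$ of Proposition 1 is easy to evaluate. In the convex family, $u\notin O(S,T)$ exactly when some $t\in T$ is a convex combination of $S\cup\{u\}$. This is one linear feasibility problem for each $t$.

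In a radial family, let $u\ne\varsigma$. By (4),
$$\varrho_{S\cup\{u\}}(l_t)=\max\{\varrho_S(l_t),\ r_u-L\|l_u-l_t\|\},$$
and $\varrho_S(l_t)<r_t$ because $t\notin H(S)$. Hence
$$u\in O(S,T)\iff r_u<r_t+L\|l_u-l_t\|\ \text{ for all }t\in T.\tag{8}$$
Formulas (4) and (8) replace the iterated gauge bounds of [2], and they apply in every direction.

We next show why the printed statement had to be changed. In Examples 1–3, the system is $\dot x=Q(u)$ on $X=\mathbb R^m$, sampled at $x=0$, and all hypotheses listed in Section II-B hold.

**Example 1** (Separation does not determine the clusters). Let $m=1$, $N=3$, and $U=[-8,8]$, with undegraded inputs $0$ and $8$. Consider the following two CDMs.

| | Mode 1 | Mode 2 | Mode 3 |
|---|---|---|---|
| First CDM | $0$ on $[1,3]$ | $44-9u$ on $[4,5]$ | $-1$ on $[6,7]$ |
| Second CDM | $0$ on $[1,2]$ | $8u-24$ on $[3,4]$ | $-1$ on $[5,7]$ |

At the inputs $1,\dots,7$, both give the values $0,0,0,8,-1,-1,-1$. For each CDM, the intervals are at least $\delta=1$ apart, and each interval contains at least two sampled inputs. Both clusterings therefore meet the requirements of [2], even with affine independence. Since the data are identical, no procedure can return the correct maps for both CDMs.

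**Example 2** (Linear independence does not determine a map). Let $m=2$, $N=1$, $U=[-4,4]^2$, and $A_1=[1,3]\times[-1,1]$. Take undegraded inputs $(0,0)$, $(-1,0)$, $(0,-1)$ and degraded inputs $(2,-1)$, $(2,1)$, $(2,\tfrac12)$. The first two degraded inputs are linearly independent, and the single cluster is correct. Yet the distinct maps $(a,b)\mapsto(a,-b)$ and $(a,b)\mapsto(4-a,-b)$ produce the same data.

**Example 3** (The printed formula for $P_i$). In our notation, [2, Eq. (11)] reads $P_i=(\mathbf u+\Delta\mathbf u)\mathbf u^{\mathsf T}(\mathbf u\mathbf u^{\mathsf T})^{-1}$, where $\mathbf u=[u_k-v_0]_k$ and $\Delta\mathbf u=[v_k-u_k-v_0]_k$. Let $m=N=1$, $U=[-5,5]$, $A_1=[-2,2]$, and $Q_1u=2u+1$, with undegraded input $3$. The pairs $(u_0,v_0)=(0,1)$ and $(u_1,v_1)=(2,5)$ give $\mathbf u=1$ and $\Delta\mathbf u=2$. The formula returns $3$ instead of $2$. With $\mathbf u=[u_k-u_0]_k$ and $\mathbf u+\Delta\mathbf u=[v_k-v_0]_k$, it becomes (6).

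**Example 4** (The printed gauge bound). For points $rl$ and $rl'$, with $l,l'$ unit vectors, [2, Eq. (8)] bounds $\varrho$ in the bisecting direction by $r+\frac12L\|l-l'\|$. It is stated there for points inside the set, and then applied to points outside. Take $\varsigma=0$, $L=1$, and $\varrho(w)=3-\|w-(1,0)\|$, with $l,l'=(\frac12,\pm\frac{\sqrt3}2)$. Then $\varrho(l)=\varrho(l')=2$, and $\varrho=3$ in the bisecting direction. The bound $r+\frac{\sqrt3}{2}$ is less than $3$ both for $r=1.9$ (inside) and for $r=2.1$ (outside).

Although Example 1 rules out recovering the maps in general, a guaranteed approximation remains available without Assumption 3. Call a clustering *admissible* if each cluster has an affine interpolant, and the sets $\operatorname{conv}S_i$ are pairwise disjoint and contain no undegraded input. Each admissible clustering defines an approximation (7), using the convex family.

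**Corollary 1** (Unknown Clusters). *Let Assumption 1 hold, and let every $A_i$ be convex, as under the hypotheses of [2, Thm. 1]. If all admissible clusterings give the same conclusive value in (7) at $u\in U$, then that value is $Q(u)$. If only one clustering is admissible up to relabeling, then it is correct up to relabeling.*

*Proof.* The correct clustering is admissible, because $Q_i$ interpolates cluster $i$ and $\operatorname{conv}S_i\subseteq A_i$. This proves the second claim, and Theorem 1(iii) applied to that clustering proves the first. ∎

**Remark 4.** There are finitely many clusterings, but their number can be exponential in the number of samples. A stronger form of separation gives a faster test. Suppose that every mode is sampled, and that *any* two pairs $(u,v)$ from different modes are at least $\delta$ apart. Link two degraded samples when their pairs are less than $\delta$ apart. No link joins different modes, so if there are exactly $N$ connected components, they are the correct clusters up to relabeling.

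## IV. Application

We illustrate the result on the electrosurgery model of [2, Sec. IV], in its control-affine form
$$\dot z=a\nabla^2z+q\,v_1,\qquad \dot d=v_2,\qquad v=Q(u).$$
Here $z$ is a temperature profile, $q$ equals $1/\epsilon$ on $[0,\epsilon]$ and $0$ elsewhere, and $U=[0,10]\times[0,1]$. In this section, subscripts on $u$ and $v$ denote coordinates. Assumption 1 holds, and (3) is obtained from $v_1=\int_0^\epsilon(\dot z-a\nabla^2z)\,d\xi$ and $v_2=\dot d$.

The CDM is $Q(u)=(u_1+\varphi(u_2),u_2)$. The function $\varphi(s)$ equals $0.25+3s$ on $[0,0.25)$, equals $1$ on $[0.25,0.75]$, and equals $2.5-2s$ on $(0.75,1]$. There are thus three internal modes on convex sets.

The power is held at $u_1=1$ in [2], so all sampled inputs lie on one line and no three are affinely independent. Theorem 1 still applies. Take the following six samples, for which $v_2=u_2$.

| $u_2$ | 0 | 0.2 | 0.3 | 0.7 | 0.8 | 1 |
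|---|---|---|---|---|---|---|
| $v_1$ | 1.25 | 1.85 | 2 | 2 | 1.9 | 1.5 |

In an admissible clustering, each cluster consists of consecutive samples, because the hulls are disjoint. The successive slopes are $3,\ 1.5,\ 0,\ -1,\ -2$, so no cluster can contain three samples. The only admissible clustering therefore consists of three consecutive pairs, and it is correct by Corollary 1. On the segment $\{1\}\times[0,1]$, Theorem 1 gives the following.

| Mode | $v_1$ | Inner set (in $u_2$) | Outer set (in $u_2$) |
|---|---|---|---|
| 1 | $1.25+3u_2$ | $[0,0.2]$ | $[0,0.3)$ |
| 2 | $2$ | $[0.3,0.7]$ | $(0.2,0.8)$ |
| 3 | $3.5-2u_2$ | $[0.8,1]$ | $(0.7,1]$ |

On this segment, the reconstruction is exact except for $u_2\in(0.2,0.3)\cup(0.7,0.8)$, where it is inconclusive.

## V. Conclusion

We have proved a corrected form of the reconstruction theorem of [2] using hulls and affine interpolation. Under Assumptions 1–3, the samples enclose every affected set and determine each map on the affine hull of its cluster. The printed hypotheses alone do not determine the maps, but they do support the guaranteed approximation of Corollary 1. We have not treated measurement noise or the approximation of general Lipschitz CDMs in [2, Thm. 2].
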